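# Decentralized Optimization over Time-Varying Graphs with Excluded Minors: All Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of smooth strongly convex functions held by agents whose links fail and recover in a worst-case way. Let $\chi$ bound the condition numbers of the gossip matrices. The communication complexity grows as $\sqrt\chi$ over static networks and as $\chi$ over time-varying ones, even if only two edges change per round. We ask how it depends on the *footprint*, the graph of all links that ever appear, and we answer this for every minor-closed class of footprints. The optimal network factor is $\chi$ if the class contains every complete bipartite graph $K_{2,t}$. It is $\chi/\log\chi$ if the class omits some $K_{2,t}$ but contains all outerplanar graphs. In every other case it is $\chi^{p/(p+1)}$, where the integer $p$ is determined by an explicit family of minors. The upper bounds allow arbitrary changes, and the matching lower bounds change at most two edges per round.

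## 1 Introduction

This paper concerns the problem

$$
\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where the $L$-smooth and $\mu$-strongly convex function $f_i$ is known only to agent $i$. The agents exchange vectors in synchronous rounds along the edges of a connected graph, which may differ from round to round. Complexity is expressed through $\kappa=L/\mu$ and the network condition number $\chi$.

Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov [1] showed that two edge changes per round can force $\Omega(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds. Their network consists of two stars that hand leaves to each other. All the links it ever uses lie in one copy of $K_{2,n-2}$, which is a sparse planar graph.

A network designer can often choose which links to install, but cannot choose when they fail. This suggests a question about the example of [1]: *which installed topologies allow link failures to destroy acceleration, and is $K_{2,t}$ responsible for the loss?*

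**Related Work.** Over static networks the optimal complexity is $\Theta(\sqrt{\chi\kappa}\log(1/\varepsilon))$ [2, 3]. Under arbitrary changes it is $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$ [4, 5]. We call the coefficient of $\sqrt\kappa\log(1/\varepsilon)$ the *network factor*.

Work between these extremes has mostly restricted the speed of change. The paper [6] proved lower bounds with factors $\chi$, $\chi/\log\chi$ and $\chi^{d/(d+1)}$ for polynomially many, logarithmically many and $12(d-1)$ edge changes per round. The two-edge bound of [1] later superseded them. Acceleration is known when all graphs share a connected spanning subgraph, with a rate governed by the spectral gap of that subgraph [6]. Dvinskikh et al. [7] obtained the factor $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when the normalized gossip matrix moves by at most $\beta$ per round, and $\sqrt\chi+\chi/\tau$ when detected changes are $\tau$ rounds apart. Yarmoshik and Klimenko [8] showed that an extra factor $\log(n/\chi)$ is unavoidable if only the condition number of $f$ is controlled.

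Flooding and footprints are standard notions for dynamic networks [9, 10], and restricted footprints have been studied for graph exploration [11]. Graphs without a $K_{2,t}$ minor are studied in [12, 13]; we do not use the theorems of those papers. We know of no earlier classification of the complexity of (1) by the footprint.

**Our contribution.** We determine the network factor of every minor-closed class of footprints, up to constants depending on the class. The algorithm model is the one used for the lower bounds in [1, 4, 6]. The following table gives examples.

| Footprints | Optimal network factor |
|---|---|
| rings; trees with a bounded number of extra links | $\chi^{1/2}$ |
| cacti (every edge lies on at most one cycle) | $\chi^{2/3}$ |
| minors of necklaces of depth $p$ (Definition 3) | $\chi^{p/(p+1)}$ |
| outerplanar; no $K_{2,t}$ minor, for fixed $t\ge3$ | $\chi/\log\chi$ |
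| series-parallel; planar | $\chi$ |

First, we prove upper bounds (Theorem 1) that need neither slow changes nor a persistent connected subgraph. They show that the footprint in [1] is the only obstruction: excluding any one $K_{2,t}$ as a minor makes the network factor $o(\chi)$. The algorithm forwards labelled vectors instead of multiplying by gossip matrices. If the footprint is known, $O(\chi^{1/h})$ vectors per message suffice, for any fixed $h$.

Second, we prove matching lower bounds (Theorem 2) with at most two edge changes per round. Thus the only possible network factors are

$$
1,\quad \chi^{1/2},\quad \chi^{2/3},\quad \chi^{3/4},\quad\dots,\quad \chi/\log\chi,\quad \chi .
$$

These are the functions that appeared as lower bounds in [6]. Here they are exact, and the list is complete.

## 2 Preliminaries

### 2.1 Smoothness and strong convexity

Functions are defined on $\mathbb R^d$ or on $\ell_2$. A differentiable function $g$ is $L$-smooth and $\mu$-strongly convex if, for all $x,y$,

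$$
\frac\mu2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2 .
$$

All agents start from $x^0=0$. A point $x$ is an *$\varepsilon$-solution* if $\|x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$, where $x^*$ solves (1).

### 2.2 Gossip matrices and footprints

Graphs are finite, simple and undirected, and $n\ge2$.

**Definition 1 (Gossip matrix).** A gossip matrix of a graph $\mathcal G$ is a symmetric positive semidefinite matrix $W$ such that $\ker W=\operatorname{span}\{\mathbf 1\}$ and $W_{ij}=0$ for distinct nonadjacent $i,j$. Its condition number is $\lambda_{\max}(W)/\lambda_{\min}^+(W)$.

Only connected graphs have gossip matrices. Weighted Laplacians are examples, but the definition places no restriction on the signs of the entries.

**Definition 2 (Network and footprint).** A *$\chi$-network* is a sequence of graphs $\mathcal G_k=(\mathcal V,\mathcal E_k)$, $k\ge1$, each having a gossip matrix with condition number at most $\chi$. Its *footprint* is $H=(\mathcal V,\bigcup_k\mathcal E_k)$.

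We assume $\chi\ge2$ throughout.

### 2.3 Minors and necklaces

A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. A class is *minor-closed* if it contains all minors of its members. A graph has a $K_{2,t}$ minor exactly when it has pairwise disjoint connected vertex sets $A,B,C_1,\dots,C_t$ such that every $C_i$ is adjacent to both $A$ and $B$. We always take $t\ge2$.

**Definition 3 (Necklace).** For $p\ge1$ and $w\ge2$, the necklace $F_{p,w}$ of depth $p$ and width $w$ consists of a Hamiltonian path, called the *spine*, and further edges, called *chords*.

- $F_{1,w}$ is the path on $w$ vertices.
- The *closed necklace* $\bar F_{p,w}$ is obtained from $F_{p,w}$ by extending the spine with a new first vertex $a$ and a new last vertex $b$, and adding the chord $ab$.
- $F_{p+1,w}$ consists of $w$ copies of $\bar F_{p,w}$, with ends $a_i,b_i$, joined by the spine edges $b_ia_{i+1}$, $1\le i<w$.

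For example, $F_{2,w}$ is a row of $w$ cycles of length $w+2$. We order the vertices of a necklace along its spine.

**Lemma 1.**

(a) $F_{p,w}$ is outerplanar, each vertex lies on at most one chord, and the number of vertices is between $w^p$ and $3w^p$.

(b) Any two vertices of $F_{p,w}$ are joined by a monotone path of length at most $4pw$.

(c) Every outerplanar graph is a minor of some necklace.

(d) $F_{p+1,2}$ is not a minor of $F_{p,w}$.

*Proof.* (a) By construction the chords are disjoint and do not cross. The number of vertices is $w^p+2(w+\dots+w^{p-1})$.

(b) In $F_{p+1,w}$ the path $a_1b_1a_2\dots b_w$ has length $2w-1$. By induction, every vertex of $F_{p,w}$ is therefore joined to each end of the spine by a monotone path of length at most $2pw$.

Now take $u<v$ in $F_{p+1,w}$. If they lie in the same copy of $F_{p,w}$, use induction. Otherwise move forward from $u$ and backward from $v$ to the path $a_1b_1\dots b_w$, and connect along it. The total length is at most $2(2pw+1)+2w-1\le4(p+1)w$.

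(c) We may assume that the graph has $e\ge2$ edges and no isolated vertices. Place its vertices on a line so that no two edges cross. Split each vertex into consecutive points, one per incident edge, so that the edges form a noncrossing matching. The graph is a minor of the union of this matching and the path through the points.

A noncrossing matching is determined by the ordered forest that describes the nesting of its edges. For the chords of $F_{e+1,e}$, this is the complete $e$-ary forest with $e$ generations, which contains every ordered forest on $e$ nodes. Keep the corresponding chords and contract the unneeded spine edges.

(d) A minor of maximum degree at most three is also contained as a subdivision [14]. So it suffices to show that $F_{p,w}$ contains no subdivision of $\bar F_{p,2}$. For $p=1$ this says that a path contains no cycle.

A subdivision of $\bar F_{p+1,2}$ in $F_{p+1,w}$ is 2-connected, so it lies in one copy of $\bar F_{p,w}$. It contains two disjoint subdivisions of $\bar F_{p,2}$. One of them avoids the chord $ab$ of that copy and hence lies in $F_{p,w}$. This contradicts the induction hypothesis. ∎

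**Definition 4 (Rate of a class).** Let $\mathcal C$ be a minor-closed class containing the one-edge graph $K_2$.

- *Type I:* $\mathcal C$ contains every $K_{2,t}$. Put $\Gamma_{\mathcal C}(\chi)=\chi$.
- *Type II:* $\mathcal C$ omits some $K_{2,t}$ and contains all outerplanar graphs. Put $\Gamma_{\mathcal C}(\chi)=\chi/\ln\chi$.
- *Type III:* $\mathcal C$ omits some $K_{2,t}$ and some outerplanar graph. Let $p\ge0$ be the least integer such that $F_{p+1,w}\notin\mathcal C$ for some $w$; it exists by Lemma 1(c). Put $\Gamma_{\mathcal C}(\chi)=\chi^{p/(p+1)}$.

**Example 1.** The graphs with at most $r$ independent cycles include all paths and omit $K_{2,r+2}$ and $F_{2,r+2}$, so $p=1$. Cacti include all $F_{2,w}$ and omit $K_{2,3}$ and $F_{3,2}$, so $p=2$. By Lemma 1(d), the minors of necklaces of a fixed depth $p$ form a class with parameter exactly $p$. The minors of stars have $p=0$.

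## 3 Upper bounds

We first bound the time needed to spread a message through a $\chi$-network. This gives an exact consensus procedure, which we then use inside an accelerated method.

### 3.1 Consensus over footprints with an excluded minor

In *flooding*, every node sends all the messages it has received to its current neighbors in every round. The *flooding time* $\Phi$ is the least number of rounds after which a message has reached all nodes, whatever its source and starting round. Since all graphs are connected, $\Phi\le n-1$.

**Theorem 1.** Suppose that the footprint of a $\chi$-network has no $K_{2,t}$ minor. Then

$$
\Phi\le\frac{16\,t\chi}{\ln\chi}. \tag{2}
$$

If it also has no $F_{p+1,w}$ minor, where $p\ge0$, then

$$
\Phi\le19\,t^4w\,\chi^{p/(p+1)}. \tag{3}
$$

Given any integer $T\ge\Phi$, the nodes can compute the exact average of their vectors in $T$ rounds by flooding them with the labels of their owners. This requires no knowledge of the graphs or matrices, but a message may contain $n$ vectors. Knowledge of the footprint allows fewer.

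**Proposition 1.** Suppose that the footprint of a $\chi$-network has no $K_{2,t}$ minor, and that the nodes know the footprint and an integer $T\ge\Phi$. For every integer $h\ge1$, they can compute the exact average in at most $2hT$ rounds. Each message contains at most $2t(11t\chi)^{1/h}$ vectors, together with lists of node labels.

The proofs are in Sections 3.3 and 3.4.

### 3.2 Decentralized optimization with exact consensus

With exact averaging, all nodes can run the same copy of Nesterov's method [15] with restarts.

**Algorithm 1** (executed at every node $i$, with parameter $T\ge\Phi$).

1. Set $x=x^0$ and $M=\lceil3\sqrt\kappa\,\rceil$. Repeat steps 2–4 a total of $\lceil\log_2(1/\varepsilon)\rceil$ times.
2. Set $u^0=y^0=x$.
3. For $k=0,\dots,M-1$, compute $\nabla f_i(y^k)$, obtain $\nabla f(y^k)$ by $T$ rounds of flooding, and set
$$
u^{k+1}=y^k-\tfrac1L\nabla f(y^k),\qquad y^{k+1}=u^{k+1}+\tfrac{k}{k+3}(u^{k+1}-u^k).
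$$
4. Set $x=u^M$.

**Corollary 1.** Let $\mathcal C$ have type II or III, and choose $T$ from Theorem 1. On every $\chi$-network with footprint in $\mathcal C$ and for every $\varepsilon\le1/2$, Algorithm 1 gives all nodes an $\varepsilon$-solution after

$$
O\!\left(\Gamma_{\mathcal C}(\chi)\sqrt\kappa\log\tfrac1\varepsilon\right)\ \text{communication rounds and}\quad O\!\left(\sqrt\kappa\log\tfrac1\varepsilon\right)\ \text{local gradients}.
$$

The constants depend only on $\mathcal C$.

*Proof.* The inner iteration satisfies $f(u^M)-f(x^*)\le2L\|u^0-x^*\|^2/(M+1)^2$; see [16]. Strong convexity gives

$$
\|u^M-x^*\|^2\le\frac{4\kappa}{(M+1)^2}\|u^0-x^*\|^2\le\frac12\|u^0-x^*\|^2 .
$$

Each restart uses $MT$ rounds. ∎

The proof uses only the smoothness and strong convexity of $f$. Hence the extra logarithm of [8] does not occur for these footprints.

### 3.3 Proof of Theorem 1

We first convert the spectral condition into short paths between large sets. Slow flooding then produces a minor with many vertices on short paths between two terminals. Finally, we bound the size of such a minor.

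**Lemma 2.** Let $W$ be a gossip matrix of $\mathcal G$. Let $R$ be a vertex set and let $X$ be the set of its neighbors outside $R$. Then $\mathbf 1_R^\top W\mathbf 1_R\le\lambda_{\max}(W)|X|$.

*Proof.* The vector $W\mathbf 1_R$ is supported on $R\cup X$ and its entries sum to zero. By the Cauchy–Schwarz inequality,

$$
\mathbf 1_R^\top W\mathbf 1_R=-\mathbf 1_X^\top W\mathbf 1_R\le\big(\lambda_{\max}(W)|X|\big)^{1/2}\big(\mathbf 1_R^\top W\mathbf 1_R\big)^{1/2}. \qquad ∎
$$

The next lemma adapts the Nash-Williams cutset argument for electrical networks.

**Lemma 3.** Let $H$ have no $K_{2,t}$ minor. Let $\mathcal G$ be a spanning subgraph with a gossip matrix $W$ of condition number at most $\chi$. Let $A,B$ be disjoint sets, each connected in $H$ and of size at least $m\ge1$. Then a shortest $A$–$B$ path in $\mathcal G$ has at most $2t\chi/m$ inner vertices.

*Proof.* Let this path have $d\ge1$ inner vertices. Let $A_j$ be the set of vertices within distance $j$ of $A$ in $\mathcal G$. For $1\le j\le d$, let $R_j$ be the set of vertices reachable from $B$ in $\mathcal G-A_j$. Let $X_j$ be the set of $\mathcal G$-neighbors of $R_j$ outside $R_j$.

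We have $X_j\subseteq A_j\setminus A_{j-1}$. Thus every vertex of $X_j$ is adjacent to both $A_{j-1}$ and $R_j$. These two sets are disjoint and connected in $H$, so $|X_j|<t$.

For $i<j$ we have $R_j\cup X_j\subseteq R_i$, and therefore $\mathbf 1_{R_i}^\top W\mathbf 1_{R_j}=0$. For $x=\sum_{j=1}^d\mathbf 1_{R_j}$, Lemma 2 now gives $x^\top Wx\le dt\,\lambda_{\max}(W)$.

The vector $x$ equals $0$ on $A$ and $d$ on $B$. Hence $\|x-c\mathbf 1\|^2\ge md^2/2$ for every $c$, and $x^\top Wx\ge\lambda_{\min}^+(W)\,md^2/2$. Comparing the two bounds gives $d\le2t\chi/m$. ∎

**Definition 5 (Layered graph).** A graph is *$(m,D)$-layered* if its vertices have levels in $\{0,\dots,m+1\}$ with the following properties. An edge *jumps over* $k$ if one end has level below $k$ and the other has level above $k$.

- **(P1)** Levels $0$ and $m+1$ consist of single vertices $s$ and $z$. Every other vertex has a neighbor of lower level and a neighbor of higher level.
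- **(P2)** For each $k\in\{1,\dots,m\}$ there is an $s$–$z$ path $P_k$ with at most $D$ inner vertices and no edge jumping over $k$.

The path $P_k$ must contain a vertex of level $k$. In particular, $D\ge1$ when $m\ge1$.

**Lemma 4.** Suppose that the footprint $H$ of a $\chi$-network has no $K_{2,t}$ minor and that $m=\lfloor(\Phi+1)/3\rfloor\ge1$. Then $H$ has an $(m,2t\chi/m)$-layered minor.

*Proof.* Choose a flooding process that takes $\Phi$ rounds, and number its graphs $\mathcal G_1,\dots,\mathcal G_\Phi$. Let $S_k$ be the set informed after $k$ rounds, and fix a vertex $y\notin S_{\Phi-1}$. For $0\le k<\Phi$, let $U_k$ be the component of $H-S_k$ that contains $y$. Put

$$
U_{-1}=\mathcal V,\qquad U_\Phi=\varnothing,\qquad Y_k=U_{k-1}\setminus U_k\quad(0\le k\le\Phi).
$$

Every suffix $Y_k\cup\dots\cup Y_\Phi=U_{k-1}$ is connected in $H$. So is every prefix $Y_0\cup\dots\cup Y_k=\mathcal V\setminus U_k$, because $S_k$ is connected and each component of $H-S_k$ has a neighbor in $S_k$.

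We claim that for $1\le k<\Phi$,

$$
\text{no edge of }\mathcal G_k\text{ joins }Y_i\text{ to }Y_j\text{ with }i<k<j. \tag{4}
$$

Such an edge would have one end outside $U_{k-1}$ and the other in $U_k\subseteq U_{k-1}$. The first end must then belong to $S_{k-1}$. This puts the second end in $S_k$, which is disjoint from $U_k$, and proves (4).

The set $Y_0$ contains the source and $Y_\Phi$ contains $y$. By (4) and the connectivity of $\mathcal G_k$, all other $Y_k$ are nonempty as well. Hence

$$
A=Y_0\cup\dots\cup Y_{m-1},\qquad B=Y_{2m}\cup\dots\cup Y_\Phi
$$

are connected sets of size at least $m$. Contract $A$ to $s$ and $B$ to $z$. For $m\le k<2m$, contract each component of $H[Y_k]$ to a vertex of level $k-m+1$.

Such a component has no neighbor elsewhere in $Y_k$. Connectivity of the prefix ending at $Y_k$ gives it a lower neighbor, and connectivity of the suffix starting at $Y_k$ gives it a higher one. This proves (P1).

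For (P2), apply Lemma 3 to $A$, $B$ and $\mathcal G_k$. The resulting path becomes an $s$–$z$ walk through at most $2t\chi/m$ other vertices. By (4), none of its edges jumps over $k-m+1$. Any $s$–$z$ path in this walk has the required properties. ∎

The logarithmic bound comes from a random coloring, in the spirit of color-coding [17].

**Lemma 5.** If an $(m,D)$-layered graph has no $K_{2,t}$ minor, then $m\le t\,3^D$.

*Proof.* Choose a vertex $v_k$ of level $k$ on each $P_k$. Color $s$ red and $z$ blue. Color the other vertices red, green or blue, independently and uniformly. Call $v_k$ *good* if it is green, the part of $P_k$ before it is red, and the part after it is blue. This has probability at least $3^{-D}$.

Every good vertex is adjacent to the red component of $s$ and to the blue component of $z$. So there are always fewer than $t$ good vertices. Taking expectations gives $m3^{-D}\le t$. ∎

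For the polynomial bound we must find a necklace. In Lemmas 6–9 we fix an $(m,D)$-layered graph with no $K_{2,t}$ minor. A *track* is an $s$–$z$ path along which the levels strictly increase.

**Lemma 6.** The vertices can be covered by at most $t-1$ tracks.

*Proof.* Write $u\prec v$ if a nontrivial path with strictly increasing levels leads from $u$ to $v$. By (P1), this partial order has least element $s$ and greatest element $z$.

Suppose that $Y$ is an antichain of size $t$. Let $A$ consist of the vertices that strictly precede some member of $Y$, and let $B$ consist of those that strictly follow some member. The sets $A,Y,B$ are disjoint because $Y$ is an antichain. The set $A$ is connected through $s$, and $B$ is connected through $z$. By (P1), every vertex of $Y$ is adjacent to both. This is a $K_{2,t}$ minor.

Thus antichains have at most $t-1$ elements. By Dilworth's theorem [18], at most $t-1$ chains cover the vertices. Each chain lies on a track. ∎

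An *interval* will mean a nonempty set of consecutive integers in $\{1,\dots,m\}$. We use three notions for an interval $I$.

- An *$I$-crossing* is a path with at most $D$ vertices, all with levels in $I$, whose first vertex has a neighbor below $I$ and whose last vertex has a neighbor above $I$. It may be a single vertex.
- A vertex is *$I$-active* if it lies on an $I$-crossing.
- $I$ *bypasses* a subinterval $J$ along a track $Q$ if some path with all levels in $I\setminus J$ joins a vertex of $Q$ below $J$ to a vertex of $Q$ above $J$.

**Lemma 7.** For every interval $I$ and track $Q$ there is a set $Z(I,Q)\subseteq I$ of at most $3(t-1)D$ levels with the following property. If an interval $J\subseteq I\setminus Z(I,Q)$ contains the level of an $I$-active vertex of $Q$, then $I$ bypasses $J$ along $Q$.

*Proof.* By (P1), the vertices below $I$ form a connected set, and so do those above $I$. Hence a maximal family $C_1,\dots,C_g$ of pairwise disjoint $I$-crossings has $g\le t-1$.

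For each $I$-active vertex $v$ of $Q$, fix an $I$-crossing $C(v)$ through $v$. By maximality it meets some $C_i$. Assign $v$ to group $i$ for one such $i$. In each nonempty group, let $u_i$ and $v_i$ be the vertices of lowest and highest level. The graph

$$
C(u_i)\cup C_i\cup C(v_i) \tag{5}
$$

is connected and has at most $3D$ vertices, all with levels in $I$. Let $Z(I,Q)$ be the set of levels that occur in these graphs.

Suppose that $J\subseteq I\setminus Z(I,Q)$ contains the level of a vertex in group $i$. The levels of $u_i$ and $v_i$ are not in $J$, so $u_i$ is below $J$ and $v_i$ is above $J$. The graph (5) connects them and uses no level of $J$. ∎

Along a fixed track $Q$, define two kinds of intervals recursively.

- A *$0$-bead* is an interval containing the level of a vertex of $Q$.
- For $r\ge1$, an interval is *$r$-rich* if it contains $w$ pairwise disjoint $(r-1)$-beads.
- For $r\ge1$, an *$r$-bead* is an interval that bypasses an $r$-rich subinterval.

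**Lemma 8.** If some interval is $r$-rich along $Q$, then the graph has an $F_{r,w}$ minor.

*Proof.* We prove a stronger statement by induction. If $I$ is $r$-rich, there is a subdivision of $F_{r,w}$ with all levels in $I$, whose spine is a subpath of $Q$ and whose subdivided chords meet $Q$ only at their ends.

For $r=1$, the part of $Q$ with levels in $I$ is a path with at least $w$ vertices.

Let $I$ be $(r+1)$-rich. It contains disjoint $r$-beads $I_1<\dots<I_w$, and each $I_i$ bypasses an $r$-rich interval $J_i$. Take a shortest path $\Pi_i$ that witnesses this, with lower end $a_i$ and upper end $b_i$. Its inner vertices avoid $Q$, since otherwise a proper subpath would also be a witness.

By induction, each $J_i$ carries a subdivided $F_{r,w}$, whose spine lies on $Q$ strictly between $a_i$ and $b_i$. These subdivisions and the paths $\Pi_i$ use pairwise disjoint sets of levels. Together with the part of $Q$ from $a_1$ to $b_w$, they form the required subdivision of $F_{r+1,w}$. ∎

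**Lemma 9.** If the graph also has no $F_{p+1,w}$ minor, then $m<(tw)^{p+1}(3t^2D)^p$.

*Proof.* Fix at most $t-1$ tracks covering the graph. We mark levels in stages $j=0,\dots,p$. At any moment, a *gap* is a maximal interval of unmarked levels. Stage $j$ has two steps, each applied to the gaps present at its start.

1. For each gap $I$ and each fixed track $Q$ along which $I$ is not $(p-j+1)$-rich, mark at most $w-1$ levels of $I$ so that every $(p-j)$-bead contained in $I$ contains a marked level.
2. If $j<p$, then for each gap $I$ and each fixed track $Q$, mark the levels in $Z(I,Q)$.

Step 1 is possible by the usual greedy rule: repeatedly take a bead that has not been hit and has the smallest right end, and mark that end. The selected beads are disjoint, so there are fewer than $w$ of them.

Let $\nu$ be one plus the number of marked levels. There are at most $\nu$ gaps. Step 1 therefore multiplies $\nu$ by at most $tw$, and step 2 by at most $3t^2D$. At the end,

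$$
\nu\le(tw)^{p+1}(3t^2D)^p .
$$

It remains to show that every level gets marked. Suppose that $k$ does not. Let $I_j$ and $I_j'$ be the gaps containing $k$ before and after step 1 of stage $j$. Then

$$
I_0\supseteq I_0'\supseteq I_1\supseteq\dots\supseteq I_p\supseteq I_p'\ni k .
$$

We first find a single vertex of level $k$ that is $I_j'$-active for all $j$. On $P_k$, take the first vertex above $I_0'$ and the last vertex before it that is below $I_0'$. The subpath between them has all its inner levels in $I_0'$. It has an inner vertex of level $k$, since none of its edges jumps over $k$. Its interior is thus an $I_0'$-crossing. Repeat the operation on this subpath with $I_1'$, then with $I_2'$, and so on. The resulting crossings are nested, and the last one contains a vertex $v$ of level $k$.

Let $Q$ be one of the fixed tracks through $v$. We claim that $I_j$ is not $(p-j+1)$-rich along $Q$, for $j=0,\dots,p$. For $j=0$ this follows from Lemma 8.

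Assume the claim for some $j<p$. Step 1 was applied to $I_j$ and $Q$, so the unmarked interval $I_j'$ is not a $(p-j)$-bead. The interval $I_{j+1}$ avoids $Z(I_j',Q)$ and contains the level of the $I_j'$-active vertex $v$. By Lemma 7, $I_j'$ bypasses $I_{j+1}$. Therefore $I_{j+1}$ is not $(p-j)$-rich, which is the claim for $j+1$.

For $j=p$, the claim and step 1 show that $I_p'$ is not a $0$-bead. But it contains the level of $v\in Q$. This is a contradiction. ∎

*Proof of Theorem 1.* Put $m=\lfloor(\Phi+1)/3\rfloor$, so that $\Phi\le3m+1$. Both bounds hold if $m=0$. Otherwise Lemma 4 gives an $(m,D)$-layered minor of the footprint with $D=2t\chi/m$. It has none of the excluded minors.

If $m\le t\sqrt\chi$, then $m\le t\chi/\ln\chi$. If $m>t\sqrt\chi$, Lemma 5 gives $3^D>\sqrt\chi$, and so

$$
m=\frac{2t\chi}{D}<\frac{4\ln 3\cdot t\chi}{\ln\chi}<\frac{5t\chi}{\ln\chi}.
$$

In both cases (2) follows.

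If $F_{p+1,w}$ is also excluded, Lemma 9 gives $m^{p+1}<(tw)^{p+1}(6t^3\chi)^p$. Hence $m<6t^4w\chi^{p/(p+1)}$, which proves (3). ∎

### 3.4 Proof of Proposition 1

A graph with no $K_{2,t}$ minor has treewidth at most $2t-2$ [19]. Fix a rooted tree decomposition of the footprint $H$ with bags of size at most $2t$.

We first show that $n\le11t\chi$. We may assume $n\ge3t$. Deleting a suitable bag leaves components of size at most $n/2$, and some union $R$ of these components has $n/4\le|R|\le3n/4$. For a gossip matrix $W$ of the network, Lemma 2 gives

$$
\frac{3n}{16}\lambda_{\min}^+(W)\le\frac{|R|(n-|R|)}{n}\lambda_{\min}^+(W)\le\mathbf 1_R^\top W\mathbf 1_R\le2t\lambda_{\max}(W),
$$

and the bound follows.

Put $b=2tn^{1/h}$. For every vertex set $Y$ with $|Y|>b$ there is a nonempty set $Y'$ such that $|Y'|\le2t|Y|/b$ and each component of $H-Y'$ contains at most $b$ vertices of $Y$. To construct it, take a lowest bag whose subtree contains more than $b$ remaining vertices of $Y$. Add the bag to $Y'$ and discard the vertices of its subtree. Repeat while more than $b$ vertices of $Y$ remain.

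The protocol maintains a set $Y$ of nodes, each holding one vector, such that these vectors sum to the required total. Initially $Y=\mathcal V$. If $|Y|\le b$, the nodes flood these vectors for $T$ rounds and finish. Otherwise they do the following.

1. They flood the vectors for $T$ rounds, except that the nodes of $Y'$ do not send. A sender holds only vectors from its own component of $H-Y'$, so it sends at most $b$. Every vector ends up at some node of $Y'$, because it spreads as in ordinary flooding until it first reaches $Y'$.
2. For $T$ more rounds they flood the lists of labels held by the nodes of $Y'$. Each vector is assigned to its holder in $Y'$ with the smallest label. Each node of $Y'$ sums the vectors assigned to it, and $Y$ is replaced by $Y'$.

Each repetition divides $|Y|$ by at least $n^{1/h}$, so there are at most $h-1$ repetitions. ∎

## 4 Lower bounds

### 4.1 First-order decentralized algorithms

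We use the model of [1, 4, 6]. Node $i$ has a memory $\mathcal M_i$, initially $\{0\}$, and an algorithm performs two kinds of steps in any order.

1. A local step replaces $\mathcal M_i$ by a subset of $\operatorname{span}\{x,\nabla f_i(x),\nabla f_i^*(x):x\in\mathcal M_i\}$, where $f_i^*$ is the Fenchel conjugate.
2. The $k$-th communication round replaces $\mathcal M_i$ by a subset of the span of the memories of $i$ and its neighbors in $\mathcal G_k$.

The procedures of Section 3 belong to this class.

### 4.2 Overview of the main result

**Theorem 2.** For every minor-closed class $\mathcal C$ containing $K_2$ there is $c>0$ with the following property. For all $\chi\ge2$ and $L\ge2\mu>0$ there exist

- a $\chi$-network with footprint in $\mathcal C$, whose consecutive graphs differ in at most two edges, and
- $L$-smooth and $\mu$-strongly convex functions $f_i:\ell_2\to\mathbb R$,

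such that every point $x$ held by a first-order decentralized algorithm after $N$ communication rounds satisfies

$$
\|x-x^*\|^2\ge\exp\left(-\frac{9}{\sqrt\kappa}\left(\frac{N}{c\,\Gamma_{\mathcal C}(\chi)}+1\right)\right)\|x^0-x^*\|^2 .
$$

**Corollary 2 (Classification).** For $\kappa\ge2$ and $\varepsilon\le e^{-18}$, the optimal communication complexity of (1) over $\chi$-networks with footprint in $\mathcal C$ is

$$
\Theta\!\left(\Gamma_{\mathcal C}(\chi)\sqrt\kappa\log\tfrac1\varepsilon\right).
$$

This holds both for arbitrary changes and for at most two edge changes per round.

The lower bound follows from Theorem 2. For types II and III the upper bound is Corollary 1. The type I case is known: its lower bound is the construction of [1], and its upper bound is the $O(\chi\sqrt\kappa\log(1/\varepsilon))$ guarantee for all $\chi$-networks in [4, Theorem 6]. In that case we follow [4] in suppressing the dependence on the initial data inside the logarithm.

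### 4.3 Counterexample graph sequence

We control condition numbers with the shortest-path weights of [1].

**Lemma 10** ([1, Lemma 8]). A connected graph with $n$ vertices and diameter $\Delta$ has a weighted Laplacian with condition number at most $2n\Delta$.

Let $H$ be a graph on $\{1,\dots,n\}$, with $n\ge3$. For $1<j<n$, obtain $H^{(j)}$ by deleting every edge $ab$ with $a<j<b$. We call $j$ the *pivot*. In $H^{(j)}$, every path from one side of the pivot to the other passes through the pivot.

**Lemma 11.** Let $H$ be either $K_{2,n-2}$, with $\{1,n\}$ as its two-vertex side, or $F_{p,w}$, numbered along its spine. Then $H^{(j)}$ and $H^{(j+1)}$ differ in at most two edges. Each $H^{(j)}$ has a gossip matrix with condition number at most $8n$ in the first case and at most $48pw^{p+1}$ in the second.

*Proof.* Moving the pivot from $j$ to $j+1$ deletes the edges from $j$ to vertices above $j+1$, and restores the edges from $j+1$ to vertices below $j$. In both graphs there is at most one edge of each kind.

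For $K_{2,n-2}$, the graph $H^{(j)}$ has diameter at most $4$. For $F_{p,w}$, a monotone path that starts or ends at $j$ survives in $H^{(j)}$. By Lemma 1(b), the diameter is at most $8pw$. Now apply Lemma 10 and Lemma 1(a). ∎

For $K_{2,n-2}$, the graphs $H^{(j)}$ are exactly the joined stars of [1].

Put $q=\lfloor n/3\rfloor\ge n/5$, and let

$$
\mathcal V_1=\{1,\dots,q\},\qquad \mathcal V_2=\{n-q+1,\dots,n\}.
$$

The network runs in phases of $n-2q\ge n/3$ rounds. In odd phases the pivot takes the values $q+1,\dots,n-q$ in increasing order, one per round. In even phases it takes them in decreasing order. The communication graph is $H^{(j)}$, where $j$ is the current pivot. The footprint is a subgraph of $H$.

### 4.4 Proof of Theorem 2

*Choice of the graph.* Suppose first that $\chi$ exceeds a sufficiently large constant depending on $\mathcal C$.

- For type I, take $H=K_{2,n-2}$ with $n=\lfloor\chi/8\rfloor$.
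- For type II, take $H=F_{p,2}$ with the largest $p$ such that $96p2^p\le\chi$. Then $n\ge2^p\ge\chi/(192\log_2\chi)$.
- For type III with $p\ge1$, take $H=F_{p,w}$ with $w=\lfloor(\chi/(48p))^{1/(p+1)}\rfloor$. Then $n\ge w^p$.

In each case $H\in\mathcal C$ and $n\ge3c\,\Gamma_{\mathcal C}(\chi)$ for some $c=c(\mathcal C)>0$. By Lemma 11, the sequence in Section 4.3 is a $\chi$-network with at most two edge changes per round.

*Choice of the functions.* We split Nesterov's quadratic between $\mathcal V_1$ and $\mathcal V_2$, as in [1, 2, 4]:

$$
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{4}\cdot
\begin{cases}
(x_1-1)^2+\sum_{l\ge1}(x_{2l}-x_{2l+1})^2, & i\in\mathcal V_1,\\[2pt]
\sum_{l\ge1}(x_{2l-1}-x_{2l})^2, & i\in\mathcal V_2,\\[2pt]
0, & \text{otherwise.}
\end{cases}
$$

The Hessians are block diagonal, with spectra in $[\mu,L]$. Let $E_r$ be the span of the first $r$ coordinate vectors, with $E_0=\{0\}$. Both $\nabla f_i$ and $\nabla f_i^*$ preserve $E_r$ for odd $r$ when $i\in\mathcal V_1$, for even $r$ when $i\in\mathcal V_2$, and for all $r$ at the other nodes.

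*Spread of information.* We claim that before each communication round of phase $r$, all memories lie in $E_r$, and the memories of the pivot and of the nodes ahead of it lie in $E_{r-1}$. Here "ahead" refers to the direction in which the pivot moves.

The claim holds initially. Local steps preserve it, since $\mathcal V_1$ is behind the pivot and $\mathcal V_2$ is ahead of it for odd $r$, and the roles are reversed for even $r$. In a communication round, the nodes ahead of the pivot hear only from the pivot and from one another, so they stay in $E_{r-1}$. This gives the claim for the next pivot. At the end of the phase all memories lie in $E_r$, which gives the claim at the start of phase $r+1$.

Consequently, after $N$ rounds all memories lie in $E_r$ for some $r\le3N/n+1$.

*Distance to the solution.* Put $\alpha=q(L-\mu)/(2n)\ge L/20$. Then

$$
f(x)=\frac\mu2\|x\|^2+\frac\alpha2\Big[(x_1-1)^2+\sum_{l\ge1}(x_l-x_{l+1})^2\Big].
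$$

Its minimizer is $x_l^*=\rho^l$, where $\rho\in(0,1)$ solves $\mu\rho=\alpha(1-\rho)^2$. We have

$$
\ln\frac1\rho\le\rho^{-1/2}-\rho^{1/2}=\sqrt{\frac\mu\alpha}\le\sqrt{\frac{20}\kappa}.
$$

Every $x\in E_r$ therefore satisfies

$$
\|x-x^*\|^2\ge\sum_{l>r}\rho^{2l}=\rho^{2r}\|x^*\|^2\ge\exp\left(-\frac{9r}{\sqrt\kappa}\right)\|x^0-x^*\|^2. \tag{6}
$$

Substituting $r\le3N/n+1$ and $n\ge3c\,\Gamma_{\mathcal C}(\chi)$ gives the stated bound.

*Remaining cases.* If $\chi$ is below the threshold, or if $\mathcal C$ has type III with $p=0$, then $\Gamma_{\mathcal C}(\chi)$ is bounded by a constant depending on $\mathcal C$. Use the static graph $K_2$ with $\mathcal V_1=\{1\}$, $\mathcal V_2=\{2\}$ and $q=1$. After $N$ rounds both memories lie in $E_{N+1}$. Inequality (6) gives the theorem once $c$ is small enough. ∎

## 5 Conclusion

For minor-closed classes of footprints, two families of minors determine the cost of worst-case link failures. The graphs $K_{2,t}$, which underlie the construction of [1], decide whether any acceleration is possible. Once one of them is excluded, necklaces decide how much. In particular, the static bound $O(\sqrt{\chi\kappa}\log(1/\varepsilon))$ holds under arbitrary changes exactly when the class omits some $K_{2,t}$ and some row of cycles $F_{2,w}$.

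Two questions remain open. The first is the sharp dependence on $t$. By (2), a flooding time of order $\chi$ forces a $K_{2,t}$ minor with $t=\Omega(\log\chi)$, while the example of [1] has $t$ of order $\chi$. The second is whether the same rates can be attained with a bounded number of vectors per message. Proposition 1 with $h=\lceil\log_2(11t\chi)\rceil$ uses at most $4t$ vectors, but it loses a factor $O(\log\chi)$ in rounds.
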